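# Sampled sliding-mode control of planar positive systems and the calendar of lockdowns

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sliding mode needs infinitely fast switching, whereas a lockdown can be revised only on fixed dates. We ask which sequence of lockdowns the sliding-mode law of Bisiacco and Pillonetto produces when it is sampled. We treat two-dimensional irreducible positive systems that are controllable and observable, with one stabilizing and one destabilizing constant gain. The SEIR model with frozen susceptible fraction is an example.

Under two determinant inequalities, for every sampling period and every nonzero initial state, the lockdowns become asymptotically as evenly spread as a binary sequence allows. Their frequency is independent of the sliding line and strictly increasing in each gain, so there is no frequency locking. When the frequency is irrational, all sampled trajectories approach one Cantor set of positive finite length, with Sturmian dynamics. If the free growth rate exceeds the lockdown decay rate, the two inequalities are also necessary for even spreading at all sampling periods.

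## I. Introduction

Sliding-mode control confines the state of a system to a chosen surface by means of a discontinuous input. Bisiacco and Pillonetto [1] developed this technique for linear systems whose feedback gain is restricted to two disjoint sets. They proved global convergence for the SEIR and SAIR models, where the two gains represent freedom and lockdown. On the surface, these two regimes alternate infinitely fast. Here we determine what replaces this ideal motion when decisions are taken at equally spaced instants.

Sampling is well studied for relays that enter the dynamics additively. Periodic orbits of discretized sliding modes are analysed in [3]. For leaky modulators and contracting maps with one discontinuity, the switching frequency typically locks to rational values along a devil's staircase [4], [5].

The gain in [1] is instead multiplicative, and the sampled loop switches between two linear maps with a common fixed point. In dimension one this gives a circle rotation [8], as does the ideal sigma-delta modulator [6]. In dimension two, Gardini, Radi, Schmitt, Sushko and Westerhoff [7], [8] observed that such maps have no hyperbolic cycles away from the origin. They explored numerically the resulting "weird quasiperiodic attractors", contrasted them with Cantor attractors, and suggested that they have no fractal structure.

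We give a global description for the planar systems of [1], with no smallness assumption on the sampling period. For all but countably many values of either gain, and under our determinant conditions, the attractor is unique, has dimension one, and is nevertheless a Cantor set. We know of no earlier proof of such a description for maps of this kind.

The proof repeatedly regroups decisions into longer blocks, an idea familiar from piecewise contractions [5], [10]. Our maps are not contractions. The new ingredient is a partial order, rebuilt at each regrouping, which replaces contractivity. Sturmian matrix products also arise as solutions of optimization problems [11], but here a feedback selects them.

Section II presents the motivating example and Section III the results. Conclusions follow, and the proofs are in the Appendix.

## II. A motivating example: a weekly review of restrictions

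Freeze the susceptible fraction $S$ in the SEIR model, and let $\gamma=\beta S$, where $\beta$ is the contact rate. The exposed and infected classes obey

$$\dot E=\gamma I-\epsilon E,\qquad \dot I=\epsilon E-\delta I .$$

The gain is $\gamma_F$ in freedom and $\gamma_L$ in lockdown, with $0<\gamma_L<\delta<\gamma_F$. The law of [1] chooses between them according to the sign of $\dot I+\lambda(I-I_0)$, where $I_0$ is the target. It converges globally for every $\lambda>0$.

In [2], the switching is slowed down by hysteresis, so a change may occur at any instant. Suppose instead that the sign is checked once a week. The outcome is a binary *calendar* of free and closed weeks. One would like to know whether it repeats, whether closed weeks cluster, and whether their frequency depends on $\lambda$ or on the initial outbreak.

## III. Results

### A. Convergence theorem under sampling

Consider $\dot x=(F+\gamma gH)x$ on $\mathbb R^2_+\setminus\{0\}$, with gains $\gamma_L<\gamma_F$. Put

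$$F_0=F+\gamma_FgH,\qquad F_1=F+\gamma_LgH .$$

We assume throughout that:

- $g$ and $H$ are nonnegative, and $F_1$ has positive off-diagonal entries;
- $F_1$ is Hurwitz and $\det F_0<0$;
- $(F,g)$ is controllable and $(F,H)$ is observable.

Write the eigenvalues of $F_i$ as $\mu_i>-\nu_i$. Then $\mu_1<0<\mu_0$ and $\nu_0,\nu_1>0$.

Let $(y,\dot y)$ be the coordinates of the controllability canonical form. Fix $\lambda>0$ and a target $y_0>0$. The sliding line of [1] is $\ell x=1$, where

$$\ell x=\frac{\dot y+\lambda y}{\lambda y_0}.$$

With sampling period $\tau$, set $M_i=e^{\tau F_i}$ and $x_k=x(k\tau)$. The closed loop is

$$x_{k+1}=M_{s_k}x_k,\qquad s_k=\begin{cases}0\ \text{(freedom)}&\text{if }\ell x_k<1,\\ 1\ \text{(lockdown)}&\text{if }\ell x_k\ge1.\end{cases}\tag{1}$$

Call a trajectory *balanced with rate $a$* if it is bounded, is bounded away from $0$, and for each $m\ge1$ satisfies

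$$|s_k+\dots+s_{k+m-1}-ma|<1\tag{2}$$

for all sufficiently large $k$. Thus every late window of $m$ periods contains $\lfloor ma\rfloor$ or $\lceil ma\rceil$ lockdowns.

The relevant condition is

$$\det(\lambda\,\mathrm{Id}+F_0)\le0,\qquad \det(\lambda\,\mathrm{Id}+F_1)\le0.\tag{3}$$

Equivalently, $-\mu_1\le\lambda\le\min(\nu_0,\nu_1)$. This interval always has positive length.

**Theorem 1.** *There is a number $\alpha=\alpha(\tau,\gamma_L,\gamma_F)\in(0,1)$, independent of $\lambda$ and $y_0$, with the following properties.*

1. *If (3) holds, then for every $\tau>0$ every trajectory is balanced with rate $\alpha$. If moreover $\alpha$ is rational, every calendar is eventually periodic and every trajectory converges to a periodic sequence.*
2. *The function $\alpha$ is continuous, and strictly increasing in each gain.*
3. *If $\lambda>\min(\nu_0,\nu_1)$, there is an unbounded open set of periods $\tau$ for which no trajectory is balanced, with any rate.*
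4. *If $\lambda<-\mu_1<\mu_0$, every trajectory diverges for all large $\tau$.*

*In particular, when $\mu_0+\mu_1>0$, all trajectories are balanced for all sampling periods* **if and only if** *(3) holds.*

By item 2, with the other data fixed, $\alpha$ is irrational for all but countably many values of either gain. The next theorem describes this typical case. Braces denote the fractional part.

**Theorem 2.** *Assume (3) and let $\alpha$ be irrational. There is a function $X:[0,1)\to\mathbb R^2_+$ such that:*

- *the trajectory starting at $X(\theta)$ is $x_k=X(\{\theta+k\alpha\})$, with the Sturmian calendar*
$$s_k(\theta)=\lfloor\theta+(k+1)\alpha\rfloor-\lfloor\theta+k\alpha\rfloor;\tag{4}$$
- *for some $\kappa>0$ and exponentially decaying numbers $J_j>0$,*
$$\log\ell X(\theta)=\log\ell X(0)+\kappa\theta+\sum_{j\ge1:\ \{j\alpha\}\le\theta}J_j;\tag{5}$$
- *the closure $\mathcal A$ of the range of $X$ is the $\omega$-limit set of every trajectory of (1);*
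- *$\mathcal A$ is a Cantor set with positive and finite one-dimensional Hausdorff measure.*

*Changing $y_0$, or changing $\lambda$ subject to (3), only multiplies $X$ by a constant.*

The ideal sliding motion is determined by $\lambda$, whatever the plant. The sampled steady state behaves in the opposite way: up to scale, it is determined by the plant and by $\tau$.

The conclusions survive, at finite resolution, when the gains vary in two narrow intervals.

**Theorem 3.** *Assume (3) and let $\alpha$ be irrational. Fix $m\ge1$, $\xi>0$ and a compact set of nonzero initial states. There are $\eta>0$ and $k_0$ with the following property. Let $\gamma(t)$ be measurable, within $\eta$ of $\gamma_F$ in free periods and within $\eta$ of $\gamma_L$ in lockdown periods. Then, for all $k\ge k_0$, inequality (2) holds with $a=\alpha$, and $\operatorname{dist}(x_k,\mathcal A)<\xi$.*

### B. Applications to epidemic control

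*1) SEIR.* Here $y$ is a positive multiple of $I$, the standing assumptions hold, and (3) reduces to

$$(\lambda-\epsilon)(\lambda-\delta)\le\epsilon\gamma_L .$$

Any $\lambda$ between $\delta$ and $\epsilon$ qualifies. If $\alpha<1/2$, all late lockdowns then last one period, and they start $\lfloor1/\alpha\rfloor$ or $\lceil1/\alpha\rceil$ periods apart.

The nominal values in [2], with $S=1$, are $\epsilon=0.2$, $\delta=0.05$ and $\gamma_L=0.01$. The admissible interval is then approximately $[0.038,\,0.212]$. Of the two designs used there, $\lambda=0.2$ is balanced at every sampling period and $\lambda=0.6$ is not.

Theorem 3 also applies when susceptibles are depleted, with nominal gains computed at $S(0)$. Let $(E(0),I(0))/I_0$ lie in a fixed compact set excluding $0$. By homogeneity and Lemma 4 below, $S$ decreases by $O(I_0)$ per period while the gains remain in their intervals. For small $I_0$, the conclusion therefore holds for a number of periods of order $1/I_0$.

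*2) SAIR.* In the notation of [1], observability means $\epsilon_2\ne\delta$. Condition (3) reads

$$(\lambda+\gamma-\epsilon_1-\epsilon_2)(\lambda-\delta)\le\gamma\epsilon_1,\qquad\gamma\in\{\gamma_L,\gamma_F\}.$$

It always holds for $\lambda=\delta$. With this choice, the law is simply a threshold on the asymptomatic class.

## IV. Conclusions

For the planar positive systems considered here, condition (3) turns the sliding mode into an asymptotically even calendar, which is typically aperiodic.

Some questions remain open. The waiting time in (2) depends on $m$, and we do not claim that every calendar eventually coincides with one of the sequences (4). Necessity of the lower bound on $\lambda$ is proved only when $\mu_0+\mu_1>0$. Finally, the proof orders directions in the plane, so it does not cover the SEAIR model.

## V. Appendix

### A. Preliminaries

**Words.** For a binary word $W=s_1\dots s_n$, let $M_W=M_{s_n}\cdots M_{s_1}$, and let $\pi(W)$ be its fraction of ones. A bi-infinite sequence is *mechanical with rate $a$* if (2) holds for all $k$ and $m$. We use these standard facts; see [9, Ch. 2].

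- The mechanical sequences of rate $a$ are the sequences (4), with $a$ in place of $\alpha$, and their left limits in $\theta$. They all have the same finite subwords. For irrational $a$ they form a minimal shift with no eventually periodic element.
- Starting from $(U,V)=(0,1)$, the moves
$$(U,V)\to(U,VU),\qquad (U,V)\to(UV,V)\tag{6}$$
generate the Stern–Brocot intervals $[\pi(U),\pi(V)]$. If both moves are used infinitely often, these intervals shrink to an irrational number.
- If $\pi(U)<a<\pi(V)$, a mechanical sequence of rate $a$ is a concatenation of $U$ and $V$, each with positive frequency. If $a=\pi(UV)$, the two blocks alternate.

A *complete orbit* is a bi-infinite sequence $(x_k,s_k)$, with $x_k\in\mathbb R^2_+$ bounded and bounded away from $0$, such that

$$x_{k+1}=M_{s_k}x_k,\qquad \ell x_k\le1\ \text{if }s_k=0,\qquad \ell x_k\ge1\ \text{if }s_k=1 .$$

Ties may be resolved either way, so that limits of shifted trajectories are included.

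**Matrices.** Each $M_i$ is entrywise positive. By variation of constants, $e^{\tau(F+\gamma gH)}$ is entrywise strictly increasing in $\gamma$. By Birkhoff's contraction theorem [12], a product of $n$ factors $M_i$ maps the quadrant into a sector of angle $O(\omega^n)$, with $\omega<1$, locally uniformly in $\tau$.

Every product $M$ has eigenvalues $\rho_M>\sigma_M>0$ and positive right and left Perron vectors $v_M,w_M$. It satisfies

$$M=\sigma_M\,\mathrm{Id}+(\rho_M-\sigma_M)\frac{v_Mw_M}{w_Mv_M}.\tag{7}$$

In canonical coordinates the Perron vectors of $M_i$ are $v_i=(1,\mu_i)^T$ and $w_i=(\nu_i,1)$. Their signs are correct because $w_ig>0$ and $w_iv_i>0$. Since $w_iv_1>0$, we have $-\mu_1<\min(\nu_0,\nu_1)$. Controllability and observability prevent $F_0$ and $F_1$ from sharing an eigenvalue, so $\nu_0\ne\nu_1$.

By (7), the cones spanned by $v_0,v_1$ and by $w_0,w_1$ are invariant. For each product we may therefore take

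$$v_M=(1,\mu_M)^T,\qquad w_M=(\nu_M,1),\qquad u_M=(-1,\nu_M)^T,$$

where $u_M$ is the second eigenvector, $\mu_M\in[\mu_1,\mu_0]$, and $\nu_M$ lies between $\nu_0$ and $\nu_1$.

Under (3), all $v_M$ and $u_M$ lie in the half-plane $\ell\ge0$. Order its directions counterclockwise from $f=(1,-\lambda)^T$, and denote this order by $\prec$. Then $v_M\prec u_N$ for all products $M,N$. Moreover, (7) gives

$$f\preceq x\preceq u_M\quad\Longrightarrow\quad Mx=\sigma_Mx+tv_M,\quad t\ge0,\tag{8}$$

with $t>0$ if $f\prec x\prec u_M$.

**Lemma 4.** *Assume (3). All trajectories eventually stay in one compact subset of $\mathbb R^2_+\setminus\{0\}$, with entrance time uniform over compact sets of initial states. This holds uniformly over the gains of Theorem 3 if $\eta$ is small.*

*Proof.* Choose $\gamma_0\in(\gamma_L,\gamma_F)$ at which the Perron eigenvalue vanishes, with left Perron vector $w$. Then $N=wx$ satisfies $\dot N=(\gamma-\gamma_0)(wg)Hx$. So, for suitable $c,C>0$, a free period multiplies $N$ by a factor in $[1+c,C]$, and a lockdown by a factor in $[1/C,1-c]$. Small $N$ forces freedom, which gives the lower bound.

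Choose $n$ with $C(1-c)^n<1$. Directions approach the sector $[v_1,v_0]$ uniformly. On this sector $\ell M_1^jM_0>0$ for $0\le j\le n$, by (7). Hence, after a fixed time, a free period starting with large $N$ is followed by at least $n$ lockdowns. Large values of $N$ at successive free periods therefore decrease geometrically, which gives the upper bound.

The argument uses finitely many strict inequalities on products of bounded length. These persist for small $\eta$. ∎

Call a pair of products $(A,B)$ *admissible* if

$$\sigma_A<1<\rho_A,\qquad\rho_B<1,\qquad\mu_B<\mu_A .$$

By (7), $AB$ and $BA$ map the sector $[v_B,v_A]$ into its interior. Since $v_{AB}$ is proportional to $Av_{BA}$,

$$\mu_B<\mu_{BA}<\mu_{AB}<\mu_A.\tag{9}$$

**Lemma 5.** *Assume (3). Let $(A,B)$ be admissible and $\rho=\rho_{AB}=\rho_{BA}$. Consider the cases*

*(a) $\rho\le1$ and $v=v_{BA}$;  (b) $\rho\ge1$ and $v=v_{AB}$,*

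*with $v$ rescaled so that $\ell v=1$. In each case there are $\zeta\in(0,1)$ and a functional $q$, linearly independent of $\ell$ and positive on $[v_B,v_A]$, with $qv=1$, such that $A$ and $B$ preserve the order*

$$x\le_q x'\iff \ell x\le\ell x'\ \text{ and }\ qx\le qx'.$$

*Furthermore,*

$$\text{(a)}\quad Bv\le_q\zeta v,\quad qAv\le1;\qquad\qquad\text{(b)}\quad Av\ge_q\zeta^{-1}v,\quad qBv\ge1 .$$

*Finally, $\ell Mx\ge\sigma_M\ell x$ for $x\ge_q0$ and $M\in\{A,B\}$.*

*Proof.* By (9), $v=av_A-bu_A=a'v_B+b'u_B$ with $a,b,a',b'>0$. Hence

$$d_A:=Av-v=a(\rho_A-1)v_A+b(1-\sigma_A)u_A,$$
$$d_B:=v-Bv=a'(1-\rho_B)v_B+b'(1-\sigma_B)u_B .$$

Thus $v_A\prec d_A\prec u_A$ and $v_B\prec d_B\prec u_B$.

In case (a), let $e$ be the earlier of the directions $d_A$ and $u_B$. We claim $d_B\prec e$. This is clear if $e=u_B$. Otherwise $e=d_A\prec u_B$, and (8) gives $Bd_A\prec d_A$. The claim follows from $v\prec d_A$ and

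$$d_B=(1-\rho)v+Bd_A .$$

In case (b), use

$$d_A=(\rho-1)v+Ad_B .$$

If $d_B\preceq v_A$, this identity and (8) would give $d_A\preceq v_A$, which is false. So $v_A\prec d_B$. Let $e$ be the earlier of $d_B$ and $u_A$. If $e=u_A$, then $d_A\prec e$. Otherwise $Ad_B\prec d_B=e$, and the identity again gives $d_A\prec e$.

In both cases $v_A\prec e$, $e\preceq u_A$, $e\preceq u_B$ and $\ell e>0$. Define $q$ by $qe=0$ and $qv=1$. The cone $\{x\ge_q0\}$ is the sector $[f,e]$. Its invariance and the last assertion follow from (8).

In case (a), $d_B$ is interior to this cone and $qd_A\le0$. In case (b), $d_A$ is interior and $qd_B\le0$. These are the stated inequalities. ∎

### B. Proof of Theorem 1

**Step 1 [Construction of $\alpha$].** Start with $(U,V)=(0,1)$, and write $A=M_U$, $B=M_V$. This pair is admissible. Apply the first move in (6) if $\rho_{AB}<1$, apply the second if $\rho_{AB}>1$, and stop if $\rho_{AB}=1$.

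The new pair, $(A,AB)$ or $(BA,B)$, is admissible. Given (9), only $\sigma_{BA}<1$ needs checking. By (7), $BA\ge\sigma_BA$ entrywise in the original coordinates. Hence $\rho_{BA}\ge\sigma_B\rho_A$, and

$$\sigma_{BA}=\frac{\rho_A\sigma_A\rho_B\sigma_B}{\rho_{BA}}\le\sigma_A\rho_B<1 .$$

Neither move can be repeated forever, since $\rho_{A^jB}\to\infty$ and $\rho_{B^jA}\to0$. If the procedure never stops, let $\alpha$ be the irrational limit of the intervals. If it stops, let $\alpha=\pi(UV)$. This construction involves neither $\lambda$ nor $y_0$.

**Step 2 [One repetition disappears].** Assume (3). Consider a trajectory whose calendar is eventually a concatenation of the current blocks $U,V$, or a complete orbit whose whole calendar is one.

The word $U$ begins with $0$ and $V$ begins with $1$. So $\ell x\le1$ at the start of a block $U$, and $\ell x\ge1$ at the start of a block $V$. The states are bounded above and below, by Lemma 4 or by definition. Hence runs of equal blocks have bounded length.

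Let $\rho=\rho_{AB}$. We claim:

- along a trajectory, $VV$ occurs finitely often if $\rho\le1$, and $UU$ occurs finitely often if $\rho\ge1$;
- along a complete orbit, $VV$ never occurs if $\rho<1$, and $UU$ never occurs if $\rho>1$.

Suppose $\rho\le1$ and use Lemma 5(a). At the start of a block $U$, put $c=\max(1,qx)$, so that $x\le_qcv$. Let $c'$ be the value at the next block $U$.

If that block follows immediately, then $qAx\le c\,qAv\le c$, so $c'\le c$. If $i\ge1$ blocks $V$ intervene, then $B^iAx\le_qc\rho\zeta^{i-1}v$, so

$$c'\le\max(1,\ \rho\zeta^{i-1}c).\tag{10}$$

Infinitely many occurrences of $VV$ along a trajectory would thus force $c=1$ from some time on. But then $v-x\ge_q0$ and $\ell x<1$, so

$$\ell BAx=\rho-\ell BA(v-x)\le\rho-\sigma_A\sigma_B(1-\ell x)<1 .$$

This excludes a second $V$, a contradiction.

On a complete orbit with $\rho<1$, the number $c$ is bounded and (10) has acted infinitely often in the past. So $c\equiv1$, and $\ell BAx\le\rho<1$ excludes $VV$.

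Now suppose $\rho\ge1$ and use Lemma 5(b). At the start of a block $V$, put $c=\min(1,qx)$, so that $x\ge_qcv$. By Birkhoff contraction, directions at block starts approach the invariant sector $[v_B,v_A]$, and on a complete orbit they lie in it. Thus $c$ is eventually positive on a trajectory, and bounded away from $0$ on a complete orbit.

If the next block is $V$, then $c'\ge c$. If $i\ge1$ blocks $U$ intervene, then $c'\ge\min(1,\rho\zeta^{1-i}c)$. Once $c=1$, we have $\ell ABx\ge\rho$, which excludes a second $U$ in both situations claimed. The claims follow as before.

**Step 3 [Balance].** If $VV$ is absent, the calendar regroups into blocks $U$ and $VU$. If $UU$ is absent, it regroups into $UV$ and $V$. These are exactly the moves of Step 1. By induction, at every level, every calendar is eventually a concatenation of that level's blocks.

If the procedure stops, both repetitions disappear. The calendar is eventually $UVUV\cdots$, which is mechanical with rate $\alpha$. Also $(BA)^jx$ converges, because $\rho_{BA}=1$.

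Suppose it does not stop. At a level with $\rho<1$, the late pairs of adjacent blocks are among $UV$, $VU$ and $UU$. All three occur in the mechanical sequences of rate $\alpha$; the last lies inside the next level's pair $(VU)U$. The case $\rho>1$ is symmetric.

So every late window of length at most $\min(|U|,|V|)$ satisfies (2) with $a=\alpha$. These lengths tend to infinity, which proves item 1. The same argument gives:

$$\text{if (3) holds and }\alpha\notin\mathbb Q,\text{ every complete orbit has a mechanical calendar of rate }\alpha.\tag{11}$$

**Step 4 [Dependence on parameters].** We study products along a prescribed mechanical sequence of rate $a$. They do not involve $\lambda$, so we may choose $\lambda$ satisfying (3).

For $a=\alpha$, the products are bounded above and below in norm. Indeed, by Step 3, limits of shifted trajectories are complete orbits with such calendars.

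For $a<\alpha$, take the last level with $\pi(U)\le a$. There $\rho\ge1$ and $a<\pi(UV)$. The sequence is a concatenation of $U$ and $VU$, in which $U$ has positive frequency. Lemma 5(b) gives $ABv\ge_qv$ and $Av\ge_q\zeta^{-1}v$, so the products grow exponentially. For $a>\alpha$, the blocks $UV,V$ and Lemma 5(a) give exponential decay in the same way.

Consequently, for rational $a$, the conditions $\alpha>a$ and $\alpha<a$ are equivalent to strict inequalities on the spectral radius of one fixed word. They are open conditions, so $\alpha$ is continuous.

Raising a gain multiplies every entry of one $M_i$ by at least some factor greater than $1$. Products at the old rate then grow exponentially, so the new rate is larger. This proves item 2.

The trichotomy also shows that, for any $\lambda$, a balanced trajectory must have rate $\alpha$.

**Step 5 [Necessity].** We first show that $\alpha(\tau)$ is constant on no half-line. As $\tau\to\infty$,

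$$e^{-\mu_i\tau}M_i\to\Pi_i=\frac{v_iw_i}{w_iv_i},$$

an entrywise positive projection. We have $\Pi_0\Pi_1\Pi_0=\chi\Pi_0$, where

$$\chi=1+\frac{(\nu_0-\nu_1)(\mu_0-\mu_1)}{(\nu_0+\mu_0)(\nu_1+\mu_1)}\ne1 .$$

The subword $01$ has frequency $\min(\alpha,1-\alpha)$ in a mechanical sequence of rate $\alpha$. Zero growth along this sequence therefore gives

$$\tau\big[(1-\alpha)\mu_0+\alpha\mu_1\big]+\min(\alpha,1-\alpha)\log\chi\to0 .$$

No constant $\alpha\in(0,1)$ satisfies this.

Suppose $\lambda>\nu_1$. By (7), $\nu_{M_W}\to\nu_i$ as $\tau\to\infty$, uniformly over words $W$ beginning with $i$. Take any $\tau_0$ beyond which $\nu_{M_W}<\lambda$ for all words beginning with $1$. Choose a rational $a$ interior to the range of $\alpha$ on $(\tau_0,\infty)$, and a boundary point $\tau^*>\tau_0$ of the open set $\{\alpha>a\}$.

At $\tau^*$, Step 1 stops at a pair with $\pi(UV)=a$. Put $Q=AB=M_{VU}$ and $v=v_{BA}$. By (9), $v=b'v_Q-bu_Q$ with $b>0$. Since $\rho_Q=1$ and $\nu_Q<\lambda$,

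$$\ell Qv-\ell v=b(1-\sigma_Q)\,\ell u_Q<0.\tag{12}$$

Assume balanced trajectories exist for periods $\tau\to\tau^*$ with $\alpha(\tau)>a$. Their limiting calendars are concatenations of $UV$ and $V(UV)^n$, with $n\to\infty$. They therefore contain $(UV)^n\,VU\,V$.

Let $x$ be the state at the start of the last of the first $n$ copies of $UV$. The decisions imply

$$\ell x\le1\le\ell\,QBAx .$$

The direction of $x$ tends to that of $v$, so $\ell v\le\ell Qv$ at $\tau^*$. This contradicts (12). Hence no trajectory is balanced for $\tau$ near $\tau^*$ with $\alpha(\tau)>a$.

If $\lambda>\nu_0$, use instead the set $\{\alpha<a\}$ and the word $(VU)^n\,UV\,U$. With $P=BA$ and $v=v_{AB}$, the decisions give $\ell Pv\le\ell v$. But $v=b'v_P+bu_P$ with $b>0$ and $\ell u_P<0$, so $\ell Pv>\ell v$. Since $\tau_0$ can be arbitrarily large, item 3 follows.

Finally, let $\lambda<-\mu_1<\mu_0$. Then $\ell v_1<0$, so for large $\tau$ the matrix $M_1$ maps every nonzero nonnegative state into $\ell<0$. Two consecutive lockdowns are impossible. For a fixed positive functional $w$, we have $wM_ix\ge ce^{\mu_i\tau}wx$, with $c>0$ independent of large $\tau$. As $\mu_0+\mu_1>0$, every trajectory diverges for large $\tau$. ∎

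### C. Proof of Theorem 2

**Step 1 [One complete orbit for each calendar].** Let $\Omega$ be the mechanical shift of rate $\alpha$. The limits of shifts of any trajectory form a nonempty compact invariant set of complete orbits. By (11) and minimality, their calendars fill $\Omega$.

Two complete orbits with the same calendar are proportional, by Birkhoff contraction. Suppose they are $x_k$ and $cx_k$ with $c>1$. Then $\ell x_k\le1/c$ when $s_k=0$, and $\ell x_k\ge1$ when $s_k=1$.

The orbit lies in a compact subset of the open quadrant. So, for any $\xi>0$, there are $j<j'$ with $(1-\xi)x_j\le x_{j'}\le(1+\xi)x_j$ entrywise. Applying the same positive matrix preserves these inequalities. For small $\xi$, the gap $(1/c,1)$ then forces $s_{j+n}=s_{j'+n}$ for all $n\ge0$, by induction. This is impossible in $\Omega$.

Each $s\in\Omega$ thus has exactly one complete orbit. Its time-zero state $X(s)$ is continuous in $s$, by compactness, and $\mathcal A=X(\Omega)$ is the $\omega$-limit set of every trajectory. Every past contains a $0$, so $v_1\prec X(s)\preceq v_0$, and $\ell>0$ on $\mathcal A$.

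Another choice of $\lambda,y_0$ satisfying (3) gives states $c(s)X(s)$, with $c$ continuous and shift-invariant. By minimality, $c$ is constant.

Write $X(\theta)=X(s(\theta))$. This function is $1$-periodic and right-continuous, has left limits, and has dense range in $\mathcal A$.

**Step 2 [A linear term plus jumps].** A function of $s_{-n},\dots,s_0$ is affine in these letters on $\Omega$; compare [13]. To see this with bounds, regard it as a step function of $\theta$ on the circle, with jumps at $j\alpha$, $-1\le j\le n$.

The letter $s_{-j}$ jumps by $1$ at $(j-1)\alpha$ and by $-1$ at $j\alpha$. Let $b_j$ be the sum of the given function's jumps at $-\alpha,\dots,(j-1)\alpha$. Subtracting $\sum_{j=0}^nb_js_{-j}$ leaves a constant. Each $|b_j|$ is at most $2(n+1)$ times the supremum norm.

Call $\phi$ on $\Omega$ *fading* if it varies by $O(\omega^n)$ when $s_{-n},\dots,s_0$ are fixed. Such a function is a sum over $n$ of functions of those letters, of size $O(\omega^n)$. Hence

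$$\phi=c+\sum_{j\ge0}c_j(\alpha-s_{-j}),\tag{13}$$

with exponentially decaying $c_j$. In particular, a fading function is a pure jump function of $\theta$.

By Birkhoff contraction, the direction $r=\dot y/y$ of $X(s)$ is fading. So is $\phi=\log\big(hM_{s_0}X(s)/hX(s)\big)$, for any linear functional $h$ positive on $\mathcal A$. Apply (13) to this $\phi$, and use the identity

$$\alpha-s_{-j}(\theta)=\{\theta+\alpha-j\alpha\}-\{\theta-j\alpha\}.$$

The function $G(\theta)=\log hX(\theta)-\sum_jc_j\{\theta-j\alpha\}$ then satisfies $G(\theta+\alpha)=G(\theta)+c$. Boundedness gives $c=0$. Right-continuity and irrationality of $\alpha$ make $G$ constant.

This proves (5) for every such $h$, with exponentially decaying jumps $J_j^h$, apart from the signs. The coefficient $\kappa$ is the same for all $h$, because $\log(hX/h'X)$ is fading and so has no linear term.

**Step 3 [Signs].** Applying (5) with $h=w_0,w_1$ shows that $X$ can jump in $(0,1)$ only at the points $\{j\alpha\}$, $j\ge1$. In particular, $X$ is continuous at $1-\alpha$, where $s_0$ changes value. So $x^*=X(1-\alpha)$ satisfies

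$$\ell x^*=1,\qquad X(0)=M_1x^*,\qquad X(1^-)=M_0x^* .$$

For $j\ge1$, one matrix $M_i$ carries both one-sided values of $X$ at $j\alpha$ to those at $(j+1)\alpha$. Determinants are positive, so all jumps of $r$ at these points have the same sign. Their sum is $r(M_0x^*)-r(M_1x^*)$, which is positive by (7). Thus every one of them is positive.

Let $D_j=X(j\alpha)-X(j\alpha^-)$. Then $D_j\ne0$, and $D_j\to0$ by Step 2. We claim that $w_0D_j$ and $w_1D_j$ have strictly opposite signs.

Otherwise, one of $\pm D_j$ lies in the invariant cone $\{w_0\ge0,\ w_1\ge0\}$. By (7), it enters the interior once both letters have been applied. From then on it dominates, in that cone, a fixed positive multiple of $X(k\alpha)$. This contradicts $D_k\to0$.

Therefore $D_j=t_j(-1,\tilde\nu_j)^T$, with $\tilde\nu_j$ strictly between $\nu_0$ and $\nu_1$. Since $r$ jumps upwards, $t_j>0$. Condition (3) gives $\ell D_j>0$, that is, $J_j>0$.

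Now let $h$ be the vector $w_i$ with the larger $\nu_i$. All its jumps $J_j^h$ are negative. Letting $\theta\uparrow1$ in (5) for $h$ gives

$$\kappa=\log\frac{hM_0x^*}{hM_1x^*}-\sum_{j\ge1}J_j^h>0,$$

because $M_0>M_1$ entrywise. Thus $\ell X$ is strictly increasing, and $\ell X(\theta)\ge1$ exactly when $\theta\ge1-\alpha$. The complete orbits $X(\theta+k\alpha)$ therefore obey (1), including its rule for ties.

**Step 4 [Geometry].** The coordinates $(r,\log\ell)$ are bi-Lipschitz on $\mathcal A$, and both increase strictly with $\theta$. So $\mathcal A$ lies on a bounded monotone curve and has finite length.

Its projection on the second coordinate is injective, with image the closure of the range of (5). This image is perfect. It is nowhere dense because the jumps are dense, and its Lebesgue measure is $\kappa>0$. Hence $\mathcal A$ is a Cantor set of positive length. ∎

### D. Proof of Theorem 3

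Suppose the conclusion fails for tolerances $\eta_n\to0$ at times $k_n\to\infty$. Shift each trajectory by $k_n$. By Lemma 4 and a diagonal argument, a subsequence converges to a complete orbit of the nominal system.

By (11) and Step 1 of the preceding proof, this orbit has a mechanical calendar of rate $\alpha$ and lies in $\mathcal A$. Its first $m$ letters agree with those of the shifted trajectories for large $n$, and the time-zero states converge. This is a contradiction. ∎
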